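\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[square,numbers]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\ones}{\bm{1}}
\newcommand{\E}{\mathbb{E}}

\title{A Two-Threshold Proof that Conditioning on Expected Values Is Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In offline Reinforcement Learning (RL), a policy can be obtained by restricting a
learned action distribution to the actions whose expected return reaches a
threshold. Liu, Liu, Van den Broeck, and Liang proved that evaluating this policy is
NP-hard already for Naive Bayes models over boolean variables, although all marginals
of such models are easy. Their reduction uses specially tuned exponential parameters,
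a symmetry argument, and a logarithmic encoding of the input. This paper gives a proof
of a few lines that needs none of the three. In the model
$p(\x,y)\propto\prod_i w_i^{x_iy}$, the posterior odds are the subset products of
the integers $w_i$. Raising the required odds from $T$ to $T+1$ therefore changes the
policy exactly when $T$ is a subset product. All parameters are ordinary fractions,
and the same two queries also show \#P-hardness.
\end{abstract}

\section{Introduction}

Sequence-modeling approaches to offline RL learn a joint distribution over actions
and returns, and afterwards query it for good actions. Liu et al.~\citep{liu2024}
formalize the desired query as conditioning on a high \emph{expected} return. Their
Theorem~1 separates this query from ordinary inference: for Naive Bayes models,
marginals are tractable while conditioning on the expectation is NP-hard. The theorem
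motivates the approximation used in their algorithm, Trifle.

Their proof, like the earlier hardness proof for the same-decision
probability~\citep{chen2013,chen2014}, engineers a model whose normalizing constant is
known in advance on every negative instance of an NP-hard problem. Most of the work
goes into that engineering. We therefore ask: \textit{can hardness be shown without
ever evaluating the normalizing constant?} It can, by comparing two thresholds in one
model. This has two benefits.

\smallskip\noindent\textit{A simpler proof of the full theorem.} The model is a
normalized monomial, its posterior can be read off, and the reduction tests two
answers for equality. The only outside fact is the NP-hardness of Subset Product, a
textbook problem.

\smallskip\noindent\textit{A stronger conclusion from the same argument.} The input
need not be stored in logarithmic form, and the two answers reveal the number of
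solutions as well as their existence.

\smallskip\noindent The ingredients have precedents, notably in work on total
variation distance~\citep{bhattacharyya2024}. Section~\ref{sec:related} identifies
them.

\section{Preliminaries}

\paragraph{Conditioning on the Expectation.}
The state $s_t$ is fixed throughout and omitted. We write $\X=(X_1,\dots,X_k)$ for the
boolean action variables $a_t$, and $Y\in\{0,1\}$ for the value $V_t$. A \emph{Naive
Bayes} model has the form $p(\x,y)=p(y)\prod_{i=1}^k p(x_i\mid y)$. The query
of~\citep{liu2024} is
\begin{equation}\label{eq:query}
p(\x\mid \E[Y]\ge v):=\frac1{Z}\cdot
\begin{cases}
p(\x)&\text{if }\E[Y\mid\x]\ge v,\\
0&\text{otherwise.}
\end{cases}
\end{equation}
We call $\x$ \emph{accepted} in the first case, so that $Z$ is the total probability of
the accepted actions. An input consists of the probability tables, an action $\x$, and a
threshold $v$ for which $Z>0$. Numbers are fractions written in binary. As usual for a
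numerical problem, NP-hardness means that every problem in NP can be solved in
polynomial time with an oracle for it~\citep[Section~5.1]{garey1979}.

\paragraph{Subset Product.}
Given positive integers $w_1,\dots,w_k$ and $T$ in binary, define
\[
w(\x):=\prod_{i=1}^k w_i^{x_i}\qquad\text{for }\x\in\{0,1\}^k .
\]
Subset Product asks whether $w(\x)=T$ has a solution. It is
NP-complete~\citep[Problem~SP14]{garey1979}; Appendix~\ref{appx:sp} recalls the short
reduction from Exact Cover. We write $\ones=(1,\dots,1)$, which maximizes $w$, and
$\bar\x=\ones-\x$.

\section{Ties Matter in Expectation Conditioning}
\label{sec:ties}

Deciding whether some action is accepted is easy, because the posterior can be
maximized one coordinate at a time. The hard question is whether some action
\emph{ties} with a given value of the posterior. We describe two ways in which
Equation~\eqref{eq:query} can expose a tie.

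\paragraph{Approach \#1: symmetry.}
The proof in~\citep{liu2024} starts from a Partition instance $n_1,\dots,n_k$. It
(i)~chooses parameters such as $(1-e^{-n_i})/(e^{n_i}-e^{-n_i})$, which must be checked
to be probabilities with log-likelihood ratios $\pm n_i$;
(ii)~rewrites the posterior as a logistic function of a signed sum; and
(iii)~pairs $\x$ with $\bar\x$ to show that $Z=1/2$ unless a signed sum vanishes, a
step that also needs $p(\x)=p(\bar\x)$.
Some parameters are of order $e^{-n_i}$, and fractions that small have exponentially
many digits. The proof therefore (iv)~assumes a parameterization by log probabilities.

\paragraph{Approach \#2: moving the threshold.}
Put the threshold at the value in question, and then raise it slightly. Only the tied
actions are lost, so $Z$ changes exactly when a tie exists. This works in any model with
full support, which removes step~(iii). We may then choose a model whose posterior odds
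are simply the integers $w(\x)$, which removes steps (i), (ii), and (iv). It also tells
us how far to move the threshold: to the next integer odds.

\section{Exploiting Integer Odds}

\subsection{From Deciding...}

We prove the following statement, which is Theorem~1 of~\citep{liu2024}.

\begin{thm}\label{thm:main}
For Naive Bayes models with boolean variables $X_1,\dots,X_k$ and class
$Y\in\{0,1\}$, every marginal probability is computable in polynomial time, whereas
computing $p(\x\mid\E[Y]\ge v)$ is NP-hard.
\end{thm}

Appendix~\ref{appx:main} contains the whole proof. It takes $p(\x,y)\propto w(\x)^y$
and shows that the probability
\[
q_m:=p\Bigl(\ones\Bigm|\E[Y]\ge\frac{m}{1+m}\Bigr)
\]
changes between $m=T$ and $m=T+1$ exactly when $T$ is a subset product. For example,
the weights $2,3$ have subset products $1,2,3,6$, and the corresponding actions have
probabilities proportional to $2,3,4,7$. Here $q_3=7/11$ and $q_4=q_5=1$, which shows
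that $3$ is a subset product and $4$ is not.

\subsection{...To Counting}

All solutions of $w(\x)=T$ have the same probability, so the size of the change counts
them. This gives the following consequence, proved in Appendix~\ref{appx:count}.

\begin{cor}\label{cor:count}
For the same models, computing $p(\x\mid\E[Y]\ge v)$ is \#P-hard.
\end{cor}

\section{Other Computational Conventions}

The reduction in~\citep{liu2024} uses log probabilities and makes one query at a
constant threshold. Theorem~\ref{thm:main} asks for neither. For completeness,
Appendix~\ref{appx:conv} shows that hardness holds under each convention.

\begin{prop}\label{prop:conv}
(a) The query remains NP-hard when the tables are given as log probabilities rounded to
polynomially many bits, and only polynomially many bits of the answer are returned.
(b) With rational tables and $v=1/2$, deciding whether the answer is smaller than a
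given rational is NP-hard under many-one reductions.
\end{prop}

\section{Related Work and Conclusion}
\label{sec:related}

In the literature on Bayesian networks, the constant $Z$ (or its complement, depending
on the prior decision) is called the same-decision probability. Chen, Choi, and
Darwiche~\citep{chen2013,chen2014} proved it NP-hard for Naive Bayes networks by a
reduction from Partition, along the lines of Approach~\#1. We borrow the pairing of
complementary actions from these proofs and~\citep{liu2024}, but only for
Proposition~\ref{prop:conv}(b).

The closest construction to ours is due to Bhattacharyya et
al.~\citep{bhattacharyya2024}, who prove that the total variation distance between
product distributions is \#P-hard. They encode Subset Product by the Bernoulli
parameters $w_i/(1+w_i)$, compare against uniform bits, and recover the number of
solutions from a difference of two distances. Our two class-conditional distributions
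thus already occur in their work. Their query requires auxiliary coordinates, a small
perturbation, and two cases, none of which is needed here. The more basic idea of
isolating a point mass by subtracting adjacent tails is folklore; it is how Subset Sum
reduces to counting knapsack solutions.

Our contribution is to observe that these ideas apply directly to
Equation~\eqref{eq:query}. Once the prior is chosen to cancel the normalizers of the two
classes, the posterior odds are integers, and the threshold in the query does the rest.

\paragraph{Limitations.}
Like the original theorem, our results concern evaluating the policy, exactly or to high
precision. They give no lower bound for sampling from it or for approximating it within
a constant factor.

\appendix
\section*{\centering Supplementary Material}

\section{Proof of Theorem~\ref{thm:main}}
\label{appx:main}

For any set $S$ of coordinates, $p(\x_S,y)=p(y)\prod_{i\in S}p(x_i\mid y)$, and
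$p(\x_S)$ is a sum of two such terms. Hence marginals take polynomial time.

For hardness, take an instance $w_1,\dots,w_k,T$ of Subset Product. We may assume
$T<w(\ones)$, since otherwise it suffices to test whether $T=w(\ones)$. Let
\[
p(\x,y):=\frac{w(\x)^y}{C},\qquad C:=2^k+\prod_{i=1}^k(1+w_i).
\]
This is the Naive Bayes model with $p(Y=0)=2^k/C$ and
$p(X_i=1\mid y)=w_i^y/(1+w_i^y)$, and these fractions are computable in polynomial
time. Since $\E[Y\mid\x]=w(\x)/(1+w(\x))$, the threshold $m/(1+m)$ accepts exactly the
actions with $w(\x)\ge m$. For $m\in\{T,T+1\}$ these include $\ones$, so
\begin{equation}\label{eq:q}
q_m=p\Bigl(\ones\Bigm|\E[Y]\ge\frac{m}{1+m}\Bigr)=\frac{p(\ones)}{p(w(\X)\ge m)}.
\end{equation}
As $w$ takes integer values, the two denominators differ by $p(w(\X)=T)$. Every action
has positive probability. Therefore $q_T\ne q_{T+1}$ if and only if $w(\x)=T$ for some
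$\x$. \qed

\section{Background on Subset Product}
\label{appx:sp}

We recall the standard reduction, which Garey and Johnson~\citep{garey1979} credit to
Yao. Given $S_1,\dots,S_k\subseteq\{1,\dots,n\}$, Exact Cover asks whether some subfamily
covers each element exactly once. It is NP-complete~\citep{karp1972}. Let $\pi_j$ be
the $j$th prime, and put
\[
w_i:=\prod_{j\in S_i}\pi_j,\qquad T:=\prod_{j=1}^n\pi_j .
\]
This takes polynomial time because $\pi_n=O(n\log n)$. By unique factorization,
$w(\x)=T$ if and only if the sets $S_i$ with $x_i=1$ form an exact cover.

\section{Additional Proofs}

Nothing in this section is used for Theorem~\ref{thm:main}.

\subsection{Proof of Corollary~\ref{cor:count}}
\label{appx:count}

Counting the perfect matchings of a bipartite graph is \#P-hard~\citep{valiant1979}.
Perfect matchings are the exact covers of the vertices by edges, so
Appendix~\ref{appx:sp} turns their number into the number $N$ of solutions of
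$w(\x)=T$, with all $w_i>1$. If $T\ge w(\ones)$, only $\ones$ can be a solution.
Otherwise use the model of Appendix~\ref{appx:main}. Each solution has probability
$(1+T)/C$, and $p(\ones)=(1+w(\ones))/C$. Equation~\eqref{eq:q} then gives
\[
N=\frac{1+w(\ones)}{1+T}\Bigl(\frac1{q_T}-\frac1{q_{T+1}}\Bigr),
\]
so two queries determine $N$. \qed

\subsection{Proof of Proposition~\ref{prop:conv}}
\label{appx:conv}

Write $W:=w(\ones)$. We assume $2\le T<W$, as the other instances of Subset Product are
trivial.

\paragraph{(a) Rounded log probabilities.}
Use the model of Appendix~\ref{appx:main} and let $\epsilon:=1/(30C^2)$, so that
$\log(1/\epsilon)$ is polynomial in the input length. Compute the logarithm of each
table entry to within $\epsilon/(k+1)$. The resulting weights $\tilde p(\x,y)$ are
within a factor $e^{\pm\epsilon}$ of $p(\x,y)$. They need not sum to one, but rescaling
them affects neither the posterior nor Equation~\eqref{eq:query}. Since
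$|e^{\pm2\epsilon}-1|\le4\epsilon$ and $w(\x)\le C$,
\[
\Bigl|\frac{\tilde p(\x,1)}{\tilde p(\x,0)}-w(\x)\Bigr|\le4\epsilon C<\frac12 .
\]
For $m\in\{T,T+1\}$, query $\ones$ at $v=(2m-1)/(2m+1)$, which requires odds of at least
$m-\frac12$. The accepted actions are still those with $w(\x)\ge m$. The exact answer is
thus within a factor $e^{\pm2\epsilon}$ of $q_m\le1$, and an answer with additive error
$\epsilon$ is within $5\epsilon$ of $q_m$.

By Equation~\eqref{eq:q}, each $q_m$ is a fraction with denominator at most $C$. So
$q_{T+1}-q_T$ is $0$ on negative instances and at least $1/C^2=30\epsilon$ on positive
ones. The two returned answers differ by at most $10\epsilon$ in the first case and by at
least $20\epsilon$ in the second.

\paragraph{(b) One query.}
Append the weights $w_{k+1}:=W$ and $w_{k+2}:=T^2$, and define
$u(\z):=\prod_{i=1}^{k+2}w_i^{z_i}$ for $\z\in\{0,1\}^{k+2}$. Call $\z$ a tie if
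$u(\z)=u(\bar\z)$, that is, if $u(\z)=WT$. A tie uses exactly one of the new weights,
because $W<WT<WT^2$. Up to complementation, the ties are therefore the vectors $(\x,1,0)$
with $w(\x)=T$.

Take the Naive Bayes model $p'$ with a uniform class and $p'(X_i=y\mid y)=w_i/(1+w_i)$.
Then $p'(\z,1)$ and $p'(\z,0)$ equal $u(\z)$ and $u(\bar\z)$ up to a common constant.
Hence $p'(\z)=p'(\bar\z)$. The threshold $1/2$ accepts both $\z$ and $\bar\z$ if they
are ties, and exactly one of them otherwise. Thus $Z=(1+p'(\text{tie}))/2$. Since
$\ones$ is accepted, $p'(\ones\mid\E[Y]\ge1/2)<2p'(\ones)$ holds if and only if the
instance has a solution. \qed

\end{document}
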